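# CONDITIONAL PERCENTILES IN LOCATION–SCALE REGRESSION: THE COST OF AN UNKNOWN BOUNDED NOISE LAW

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model $Y=\mu(X)+\sigma(X)\epsilon$, each conditional percentile is determined by two curves and one number. This paper determines how accurately the curves can be estimated when the noise is bounded and its law is otherwise unknown. The curves are Hölder of order $s$ on a $d$-dimensional cube, the covariates are well spread, and the observations may be dependent. Accuracy is measured in the uniform norm, up to the normalization of $\epsilon$ and logarithmic factors in the sample size, among estimators which tolerate small departures from the model. A single estimator is shown to be locally minimax at every noise law. If $s\le d$, or if the law is log-concave, it does as well as if the law were known. If $s>d$, no estimator does so at every law. Finally, consider noise whose squared Hellinger modulus is of order $t^\gamma$, $1/2<\gamma<2$, and whose distribution function increases at least linearly at the percentile of interest. The minimax exponent for the conditional percentile, among all estimators, is then
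$$\min\Big\{\frac12,\ \frac{s}{\gamma s+d},\ \frac{3s}{(1+\gamma)(2s+d)}\Big\}.$$

**Abbreviated title:** Percentiles under an Unknown Noise Law.

**Some key words:** Adaptive estimation; Hellinger distance; Least informative distribution; Local polynomial regression; Location–scale model; Percentile.

## 1 Introduction

An interval prediction of $Y$ given $X=x$ requires conditional percentiles. In the location–scale model they are $\xi_\alpha(x)=\mu(x)+\sigma(x)q_\alpha$, where $q_\alpha$ is a percentile of the noise. Following Newey and Powell (1987) and Efron (1991), Yao and Tong (1996) estimated $\xi_\alpha$ by a local asymmetric least squares fit. The appropriate asymmetry depends on the unknown noise law, and they chose it from the whole sample. They proved that the resulting estimator is consistent.

Their procedure exploits an imbalance: only nearby observations carry information about the curves at $x$, whereas all observations carry information about the noise. It uses this imbalance to learn one parameter of the loss function. We ask how much can be gained by learning everything that the sample reveals about the noise, and when this is as good as knowing its law.

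For regular noise densities, adaptation in the sense of Stone (1975) was obtained in nonparametric regression by Linton and Xiao (2007), and with an unknown scale function by Jin, Su and Xiao (2015); see also Young, Shah and Samworth (2026). There the noise affects only a constant. Irregular noise affects the rate. Jirak, Meister and Reiß (2014) adapted to the behaviour of one-sided errors at their endpoint, and Baraud, Birgé and Sart (2017) treated error densities selected from specified models. For a location parameter, Compton and Valiant (2025) showed that the two-point testing rate is nearly attainable for mixtures of symmetric log-concave laws with a common centre, but not for all symmetric unimodal laws. Further parametric results are given by Wang and Gao (2026) and Compton and Schramm (2026).

We allow any bounded noise law, with or without a density, together with unknown location and scale curves and dependent data. Optimality is understood up to logarithmic factors in the sample size, among estimators whose error grows at most linearly with a departure from the model. In this sense we identify the local minimax rate at every noise law and attain it with one estimator. It is the rate of the least informative law in a shrinking neighbourhood, which gives a local form of the principle of Huber (1964).

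It follows that ignorance of the noise is harmless for all bounded laws exactly when $s\le d$. For log-concave laws it is harmless at every smoothness. For rough laws and $s>d$ it costs a power of $n$, which we compute.

Section 2 introduces the rates and the estimator. The theorems are stated in Section 3 and proved in Section 4.

## 2 Percentiles and Noise Laws

Fix $A\ge3$, $L\ge2$ and an integer $p\ge s$. We write $|\cdot|$ for the maximum norm and $B(b)=\{u\in\mathbf R^2:|u|\le b\}$. Let $\mathcal F$ be the set of all laws on $[-A,A]$ with mean 0 and variance 1. The letter $C$ denotes constants which do not depend on $n$ or on the noise law.

### 2.1 Percentiles

We observe $X_i\in[0,1]^d$ and
$$Y_i=\mu(X_i)+U_{i1}+\{\sigma(X_i)+U_{i2}\}\epsilon_i,\qquad |U_i|\le\rho,\quad i=1,\dots,n.\tag{2.1}$$
The unobserved $U_i$ represent departures from the location–scale model, which is the case $\rho=0$. Put $\theta=(\mu,\sigma)$.

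For $u\in\mathbf R^2$ let $T_uy=y+u_1+u_2y$. Then $T_uT_v=T_{u\circ v}$, where $u\circ v=u+(1+u_2)v$. The data are unchanged if $(\theta,U_i,\epsilon_i)$ is replaced by the *version* $(\theta+\sigma a,\ U_i+U_{i2}a,\ T_a^{-1}\epsilon_i)$. We therefore use the loss
$$\Delta(\hat\theta,\theta)=\min_{|a|\le1/2}\ \sup_x|\hat\theta(x)-\theta(x)-\sigma(x)a|.$$
Given $\hat\theta=(\hat\mu,\hat\sigma)$, form the residuals $e_i=\{Y_i-\hat\mu(X_i)\}/\hat\sigma(X_i)$. As in Efron (1991) and Yao and Tong (1996), we place a proportion $\alpha$ of the sample below the fitted curve:
$$\hat\xi_\alpha(x)=\hat\mu(x)+\hat\sigma(x)e_{(\lceil n\alpha\rceil)}.$$

**Proposition 1.** *If $|\epsilon_i|\le2A$ and $1/(2L)\le\hat\sigma\le2L$, then for all $x$ and $0<\alpha<1$,*
$$|\hat\xi_\alpha(x)-\mu(x)-\sigma(x)\epsilon_{(\lceil n\alpha\rceil)}|\le C\{\Delta(\hat\theta,\theta)+\rho\}.$$

**Proof.** Pass to the version attaining $\Delta$. This leaves $\mu+\sigma\epsilon_{(k)}$ unchanged. Now $|e_i-\epsilon_i|\le C(\Delta+\rho)$ for all $i$, so the order statistics obey the same bound. ∎

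Thus $\Delta$ controls the error beyond what would be incurred with known curves.

### 2.2 The least informative neighbour

For a law $P$ on $\mathbf R$, let $P_u$ be its image under $T_u$. For a law $\nu$ on $\mathbf R^2$, let $\nu P=\int P_u\,\nu(du)$. Define
$$H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2,\qquad D(P,Q)=\sup_I|\sqrt{P(I)}-\sqrt{Q(I)}|,$$
where $I$ ranges over all intervals. Then $D\le H$. Neither distance increases when the same $\nu$ is applied to both laws; for $D$ this is Minkowski's inequality.

Fix $0<\kappa\le1/4$. A *path of length $t$* is a measurable family $(\nu_\lambda)_{0\le\lambda\le1}$ such that $\nu_\lambda$ is supported in $\lambda v+B(\kappa t)$, for some $v$ with $|v|=t$. It moves the noise by $t$ and may blur it by $\kappa t$. Put
$$\Omega_G(t)=\inf_{\text{paths of length }t}\ \sup_\lambda H^2(\nu_0G,\nu_\lambda G).$$
For $F\in\mathcal F$, put
$$\Omega^*_N(t)=\inf\{\Omega_G(t):\ D(G,\nu F)\le N^{-1/2}\text{ for some law }\nu\text{ on }B(\kappa t)\}.$$
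The competing laws $G$ are those whose interval probabilities agree, within sampling error at sample size $N$, with those of a slightly blurred $F$. The two rates are
$$r_N(F)=\sup\{t\le t_0:Nt^{d/s}\Omega_F(t)\le1\},\qquad r^*_N(F)=\sup\{t\le t_0:Nt^{d/s}\Omega^*_N(t)\le1\}.$$
Here $t_0>0$ is a small constant depending only on $A,s,d$. Both rates are nonincreasing in $N$. For large $N$, $r_N^*\ge r_N\ge(2N)^{-s/d}$.

### 2.3 The estimator

Let $\ell=\lceil\log n\rceil$ and divide the sample into consecutive blocks of length $m=\lfloor n/\ell^2\rfloor$. Take dyadic cubes of volume about $n^{-1/2}$. The initial estimate on each cube is the sample mean and standard deviation of the responses of the first block, the latter projected onto $[1/L,L]$.

There follows one stage for each $\delta=\delta_j=2^{-j}e^{-\sqrt\ell}$, $j\ge0$, with $\delta_j\ge n^{-p}$. A stage attempts to reduce the error from $\delta$ to $\delta/2$. It uses the next three blocks, whose residuals $e_i$ are computed from the current $\hat\theta$.

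Put $\beta=\ell^4\delta$. Let $K$ be the density of a sum of $\ell+3$ independent variables uniform on $[-\beta/(\ell+3),\beta/(\ell+3)]$, and let $W=(W_1,W_2)$ have density $K\otimes K$. For bounded continuous $f$, define
$$\tilde f(y)=Ef(T_Wy),\qquad Jf(y)=\big((\ell^2\delta)^{k-1}y^j\tilde f^{(k)}(y)\big)_{1\le k\le\ell,\ 0\le j\le k}.$$
The first two coordinates of $Jf$ are $\tilde f'(y)$ and $y\tilde f'(y)$. Let $\mathbf e_1,\mathbf e_2$ be the corresponding unit vectors, and put
$$\mathcal T_0=\{c:\|c\|_1\le1,\ \max(|c_1|,|c_2|)\ge1/\ell\}.$$
Let $\mathcal T\subset\mathcal T_0$ be a $1/n$-net in $\|\cdot\|_1$ with at most $(3n)^{\ell^2}$ points. Write $\pi_b$ for the uniform law on $B(b)$.

*Step 1: learning scores.* Let $\hat P$ be the empirical law of the first block of residuals, convolved with the uniform law on $[-\delta,\delta]$. Let $\mathcal C$ consist of the laws $P$ on $[-3A,3A]$ with $D(P,\hat P)\le\ell^2/\sqrt m$. For each $c\in\mathcal T$, choose a continuous $f_c$ with $|f_c|\le1$ which maximizes, to within $1/n$,
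$$\min_{P\in\mathcal C}\big[\,2\delta\langle c,P(Jf)\rangle-(\pi_{8\beta}P)(f^2)\,\big].\tag{2.2}$$

*Step 2: combining them.* From the second block compute
$$\hat x_c=\frac1m\sum_iJf_c(e_i),\qquad s_c^2=\frac1m\sum_i\int f_c^2(T_ze_i)\,\pi_{4\beta}(dz)+\frac{\ell^4}m.$$
Minimize $S=\sum_c(|a_{c1}|+|a_{c2}|)s_c$ subject to
$$\Big|\sum_ca_{c\iota}\hat x_c-\mathbf e_\iota\Big|\le\ell^{-1/2},\qquad\iota=1,2.\tag{2.3}$$
Put $\psi_\iota=\sum_ca_{c\iota}\tilde f_c$, $\psi=(\psi_1,\psi_2)$ and $V=\ell^2S^2+\delta^2$.

*Step 3: local fitting.* Let $\psi^\circ$ be $\psi$ with its coordinates truncated at $\pm\ell V/\delta$, and let $\bar\psi$ be the mean of $\psi^\circ(e_i)$ over the third block. Let $h$ be the smallest dyadic length with $mh^d\ge\ell^5V/\delta^2$. On each dyadic cube of side $h$, fit a polynomial of degree $p$ by least squares to the third block's values of
$$\tilde Y_i=\hat\theta(X_i)+\hat\sigma(X_i)\{\psi^\circ(e_i)-\bar\psi\}.\tag{2.4}$$
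The new estimate at $x$ is the fitted value, projected onto $\hat\theta(x)+B(9L^2\delta)$.

If a step is infeasible or $h>1$, the estimate is left unchanged. The functions $f_c$ are taken from a countable dense family and ties are broken by a fixed rule, so the estimator is measurable. It does not use $F$, $s$, $\rho$ or $\kappa$. The total movement is $O(\delta_0)$, so $1/(2L)\le\hat\sigma\le2L$ throughout when $n$ is large.

For known $F$ we also use an *oracle variant*, in which $\mathcal C=\{F\}$ and $\bar\psi=\int\psi\,dF$.

### 2.4 Examples

Fix $0<\alpha<1$, $1/2<\gamma<2$ and a sufficiently large constant $\Lambda$. Let $\mathcal F_\gamma$ consist of those $F\in\mathcal F$ for which
$$H^2(F,F_u)\le\Lambda|u|^\gamma,\qquad\sup_{0\le\lambda\le1}H^2(F,F_{\lambda u})\ge|u|^\gamma/\Lambda\qquad(|u|\le1/2),\tag{2.5}$$
and for which $F(q_\alpha+y)-\alpha$ and $\alpha-F(q_\alpha-y)$ are at least $y/\Lambda$ when $0<y\le1/\Lambda$. The uniform law has $\gamma=1$, and its information is concentrated at two points. Section 4.4 constructs members whose information is spread over a whole interval.

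## 3 Asymptotic Properties

We impose the following conditions on (2.1).

(A1) The $\epsilon_i$ have a common law, and $\epsilon_i$ is independent of $(X_1,U_1,\dots,X_i,U_i,\epsilon_1,\dots,\epsilon_{i-1})$.

(A2) $\sigma\ge1/L$. The derivatives of $\mu$ and $\sigma$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$. Those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

(A3) With probability at least $1-1/n$, for every block, every dyadic cube $Q$ of volume at least $\ell^5/m$, and every polynomial $g$ of degree at most $p$,
$$L^{-1}\int_Qg^2\le\frac1m\sum_{i\in\text{block},\,X_i\in Q}g(X_i)^2\le L\int_Qg^2.$$

Condition (A1) permits lagged responses as covariates. For large $n$, (A3) holds for independent covariates with a density between $2/L$ and $L/2$, by Bernstein's inequality. No separate mixing condition is used.

Let $\mathcal M^0(F,\rho)$ be the set of models (2.1) which satisfy (A1)–(A3) and have noise law $F$. Let $\mathcal M^*(F,\rho)$ be the larger set in which the noise law is any $G$ on $[-2A,2A]$ with $D(G,\nu F)\le n^{-1/2}$ for some $\nu$ on $B(\rho)$. Put
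$$N=n/\ell^{\,72+16d/s}.$$
All statements are for sufficiently large $n$, uniformly in $F$ and $\rho$.

**Theorem 1.** *There is a constant $\Gamma_0$, not depending on $\kappa$, such that for every $F\in\mathcal F$, every $\rho\ge0$ and every model in $\mathcal M^*(F,\rho)$,*
$$P\big[\Delta(\hat\theta,\theta)\le\Gamma_0\{r_N^*(F)+\rho\}\big]\ge1-2/n.$$
*On $\mathcal M^0(F,\rho)$, the oracle variant satisfies the same bound with $r_N(F)$.*

Fix $\Gamma\ge\max(\Gamma_0,1)$. Let $\delta_n^*(F)$ be the infimum of those $\delta$ for which some estimator satisfies
$$P(\Delta\le\delta+\Gamma\rho)\ge3/4\tag{3.1}$$
for all $\rho\ge0$ and all models in $\mathcal M^*(F,\rho)$. The estimator may depend on $F$ and $s$. Define $\delta^0_n(F)$ in the same way from $\mathcal M^0$. These are the local minimax accuracy and the accuracy with known noise law.

**Theorem 2.** *Let $\kappa\le1/(16\Gamma)$. For every $F\in\mathcal F$,*
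$$\tfrac1{16}r^*_{Cn}(F)\le\delta^*_n(F)\le\Gamma_0r^*_N(F),\qquad\tfrac1{16}r_{Cn}(F)\le\delta^0_n(F)\le\Gamma_0r_N(F).$$

**Theorem 3.** *Let $F\in\mathcal F$ and $n'=\lfloor N/\ell^4\rfloor$. Suppose that (i) $s\le d$, or (ii) $F$ is log-concave. Then, for every model in $\mathcal M^0(F,\rho)$, the estimator which does not know $F$ satisfies*
$$P\big[\Delta(\hat\theta,\theta)\le C\{\delta^0_{n'}(F)+\rho\}\big]\ge1-2/n.$$

**Theorem 4.** *Let $\rho=0$, $1/2<\gamma<2$ and*
$$\eta=\min\Big\{\frac s{\gamma s+d},\ \frac{3s}{(1+\gamma)(2s+d)}\Big\}.$$

*(i) Uniformly over $F\in\mathcal F_\gamma$ and $\mathcal M^0(F,0)$,*
$$\Delta(\hat\theta,\theta)=O_p(\ell^Cn^{-\eta}),\qquad\sup_x|\hat\xi_\alpha(x)-\xi_\alpha(x)|=O_p(n^{-1/2}+\ell^Cn^{-\eta}).$$
*Moreover, $\delta_n^0(F)\le\ell^Cn^{-s/(\gamma s+d)}$.*

*(ii) Let the $X_i$ be independent, uniform, and independent of the noise. For any estimator $\tilde\xi$,*
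$$\sup_{F\in\mathcal F_\gamma,\ \theta}P\Big\{\sup_x|\tilde\xi(x)-\xi_\alpha(x)|\ge C^{-1}n^{-\min(\eta,1/2)}\Big\}\ge\tfrac14,$$
*where $\theta$ ranges over (A2). For any sequence of estimators $\tilde\theta_n$, there is a fixed $F\in\mathcal F_\gamma$ with*
$$\limsup_n\ \sup_\theta P\{\Delta(\tilde\theta_n,\theta)\ge C^{-1}n^{-\eta}\}\ge\tfrac14.$$

The second term in $\eta$ is smaller than the first exactly when $s>d$. Hence the condition in Theorem 3(i) cannot be weakened, even if the noise law is held fixed as $n$ grows. The threshold has a simple explanation. At resolution $t$ the curves have about $t^{-d/s}$ parameters and the noise law has about $t^{-1}$. When $s\le d$, the noise law is the simpler object.

In the setting $s=2$, $d=1$ of locally linear fitting, asymmetric least squares has the usual rate $n^{-2/5}$. For uniform noise, Theorem 4 gives $\Delta=o_p(n^{-1/2})$. By Proposition 1, $\sqrt n\{\hat\xi_\alpha(x)-\xi_\alpha(x)\}/\sigma(x)$ is then uniformly equivalent to a single asymptotically normal variable. For $\gamma=3/2$, the exponent is $1/2$ with known noise law and $12/25$ with unknown noise law.

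The estimator is a theoretical construction. The net $\mathcal T$ is large, and the powers of $\ell$ have not been optimized. The lower bounds in Theorem 2 use the tolerance requirement (3.1), whereas those in Theorem 4 apply to all estimators.

## 4 Proofs

The main step is to find, from the data, a function $\psi$ of small variance for which $E\psi(T_u\epsilon)$ is nearly $u$ plus a constant. Then (2.4) is an ordinary regression. Convex duality, in the spirit of Huber (1964) and Donoho and Liu (1991), supplies a score for each perturbation of the noise. A separation argument shows that a combination of these scores has the required linear response.

We use the inequality of Freedman (1975). If a martingale starts at zero and has increments bounded by $b$, then, with probability at least $1-2e^{-x}$, either its predictable variation exceeds $v$ or its final modulus is at most $\sqrt{2vx}+bx$. Conditional means of functions of $e_i$ are taken given the variables listed in (A1).

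### 4.1 Proof of Theorem 1

**Lemma 1.** *Let $G$ be a law on $[-4A,4A]$ whose first two moments are within $1/10$ of $0$ and $1$. Let $b\ge n^{-p}$ and $\ell^{10}b\le t\le\ell^{-7}$. Let $\nu,\nu'$ be laws on $B(b)$, and suppose the mean of $\nu'$ minus that of $\nu$ is $v$, with $|v|\ge\ell^{-6}b$. Then*
$$\Omega_G(t)^{1/2}\le C\ell^{19}(t/b)H(\nu G,\nu'G).$$

**Proof.** Write $H_0=H(\nu G,\nu'G)$, and let $m_1,m_2$ be the moments of $G$. The first two moments of $\nu'G$ and $\nu G$ differ by $v_1+v_2m_1$ and $2(v_1m_1+v_2m_2)+O(b^2)$. The supports are bounded, so
$$H_0\ge|v|/C\ge\ell^{-6}b/C.\tag{4.1}$$

Let $M=\lceil t/|v|\rceil\le2\ell^6t/b$. Add $M$ independent vectors, of which $j$ have law $\nu'$ and the others law $\nu$, and subtract $M$ times the mean of $\nu$. Call the result $S_j$, so that $ES_j=jv$. Let $Z$ be independent of these vectors, with density proportional to $\cos^2(\pi\ell z/2t)$ on $|z|\le t/\ell$. Two translates of its law by $y$ and $y'$ are at Hellinger distance at most $C\ell|y-y'|/t$.

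Let $G_j$ be the law of $Z+T_{S_j}\epsilon$, where $\epsilon\sim G$. To pass from $G_j$ to $G_{j+1}$ we change the law of one summand $w$. Let $S'$ be the rest of the centred sum. Then
$$|T_{S'+w}\epsilon-T_{S'}T_w\epsilon|=|S'_2(w_1+w_2\epsilon)|\le CMb^2.$$
By convexity of $H^2$, replacing the first expression by the second changes the law by at most $C\ell Mb^2/t\le C\ell^7b$ in $H$. After this replacement, the two laws are the images of $\nu G$ and $\nu'G$ under one Markov kernel. Hence, using (4.1),
$$H(G_0,G_j)\le M(H_0+C\ell^7b)\le C\ell^{19}(t/b)H_0.$$

By Hoeffding's inequality, $|S_j-jv|\le\ell b\sqrt M\le2t/\ell$ except with probability $4e^{-\ell^2/2}$. Conditioning on this event changes $G_j$ by $o(H_0)$ in $H$. The conditioned laws of $(Z,0)+S_j$, with $j=\lfloor\lambda t/|v|\rfloor$, form a path of length $t$ for large $n$. ∎

**Lemma 2.** *For $0\le j\le k\le\ell+1$ and $|w|\le\beta/2$, there is a function $q$, supported in $B(2\beta)$ and bounded by $(C\ell/\beta)^{k+2}$, such that for all bounded continuous $f$ and all $y$,*
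$$y^j\tilde f^{(k)}(T_wy)=\int f(T_zy)q(z)\,dz.$$
*Further, if $\|c\|_1\le1$, then $\delta\langle c,Jf(y)\rangle=\int f(T_zy)q_c(z)\,dz$, where $q_c$ is supported in $B(2\beta)$ and*
$$|q_c|\le(16\beta)^{-2},\qquad\int q_c=0,\qquad\int zq_c(z)\,dz=\delta(c_1,c_2).$$

**Proof.** For smooth $R$ we have
$$\partial_{w_1}^{k-j}\partial_{w_2}^jR(W\circ w)=(1+W_2)^k(\partial_1^{k-j}\partial_2^jR)(W\circ w).$$
In the variables $W$, $\partial_1=\partial_{W_1}$ and $\partial_2=(\partial_{W_2}-w_1\partial_{W_1})/(1+w_2)$. Integrate by parts $k$ times against $(1+W_2)^kK(W_1)K(W_2)$, using $\|K^{(i)}\|_\infty\le\{(\ell+3)/\beta\}^{i+1}$. Then change variables to $z=W\circ w$. This gives
$$\partial_{w_1}^{k-j}\partial_{w_2}^jER(W\circ w)=\int Rq,$$
with $q$ as stated. The identity extends to continuous $R$ by uniform approximation on compact sets. Take $R(z)=f(T_zy)$.

Define $q_c$ as the corresponding linear combination at $w=0$. Since $\ell^2\delta\cdot C\ell/\beta\le1$, we obtain $|q_c|\le\delta(C\ell/\beta)^3=O(\ell^{-1}\beta^{-2})$. Its moments follow by taking $R=1$ and $R(z)=z$, because $E(W\circ w)=w$. ∎

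In particular,
$$\delta|Jf(y)|\le\int|f(T_zy)|\,\pi_{2\beta}(dz).\tag{4.2}$$

**Lemma 3.** *Let $G$ be a law on $[-3A,3A]$, and let $g$ be continuous with $|g|\le n$. Put $\Psi(w)=\int\tilde g\,dG_w$ and*
$$x(w)=\big((\ell^2\delta)^{k-1}\partial_1^{k-j}\partial_2^j\Psi(w)\big)_{1\le k\le\ell,\ 0\le j\le k}.$$
*Suppose that $|(\nu G)(Jg)|\le2$ for some law $\nu$ on $B(5L\delta)$. Then all the vectors $x(w)$ and $(\nu'G)(Jg)$, with $w\in B(5L\delta)$ and $\nu'$ a law on $B(5L\delta)$, lie within $C\ell^{-2}$ of one another.*

**Proof.** Let $\bar x=\sup_{B(5L\delta)}|x(w)|$. We have $\partial_1^{k-j}\partial_2^j\Psi(u)=E\epsilon^j\tilde g^{(k)}(T_u\epsilon)$. Expanding $(T_u\epsilon)^j$ in powers of $\epsilon$ gives
$$|G_u(Jg)-x(u)|\le\{(1+10L\delta)^\ell-1\}\bar x\le\ell^{-2}\bar x.$$
By Lemma 2, the derivatives of $\Psi$ of order $\ell+1$, multiplied by $(\ell^2\delta)^\ell$, are at most $n^C(C/\ell)^\ell\le1$. The mean value theorem therefore gives $|x(u)-x(w)|\le C\ell^{-2}(\bar x+1)$. Averaging over $u$,
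$$|(\nu'G)(Jg)-x(w)|\le C\ell^{-2}(\bar x+1).$$
The choice $\nu'=\nu$ shows that $\bar x\le3$. ∎

**Lemma 4.** *There is a constant $C_1$, not depending on $\kappa$, with the following property. Consider a stage with $\delta\ge C_1\rho$, at whose start $\hat\theta$ is uniformly within $\delta$ of $\theta+\sigma a$, where $a$ is determined by the past and $|a|\le16L\delta_0$. Suppose that*
$$n\delta^{2+d/s}\,\Omega^*_N(t)/t^2\ge\ell^{42+d/s}\quad\text{for some }t\in[\ell^{15}\delta,\ell^{-7}].\tag{4.3}$$
*Then, on the event in (A3) and outside an event of conditional probability at most $n^{-2}$, the new estimate is within $\delta/2$ of $\theta+\sigma a'$, where $|a'-a|\le8L\delta$.*

**Proof.** Work in the version $a$, and let $G$ be its noise law. Then
$$e_i=T_{u_i}\epsilon_i,\qquad u_i=\{\theta(X_i)+U_i-\hat\theta(X_i)\}/\hat\sigma(X_i),\qquad|u_i|\le4L\delta.$$
Put $\tau=\ell^{-31}\delta^2\Omega^*_N(t)/t^2\le1$. By (4.3),
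$$m\tau\ge\ell^8(\ell/\delta)^{d/s}.\tag{4.4}$$

*(a) The confidence set.* Let $\bar P$ be the average of the $G_{u_i}$ over the first block, convolved with the uniform law on $[-\delta,\delta]$. It has the form $\nu G$ with $\nu$ on $B(5L\delta)$.

For an interval $I$, $m\hat P(I)$ is a sum of variables in $[0,1]$ whose conditional means add to $m\bar P(I)$. Apply Freedman's inequality with $x=\ell^2$ and with $v$ running through the powers of two between 1 and $2m$. It gives
$$|\hat P(I)-\bar P(I)|\le C\{\ell\sqrt{\bar P(I)/m}+\ell^2/m\}$$
simultaneously for all $I$ with endpoints on a grid of mesh $\delta/n^2$ in $[-3A,3A]$. Both laws have densities at most $1/\delta$, so the bound extends to all $I$. Thus $D(\hat P,\bar P)\le C\ell/\sqrt m$, and $\bar P\in\mathcal C$.

*(b) The scores.* We have $T_aT_u=T_{\Pi u}T_a$, where $\Pi u=((1+a_2)u_1-a_1u_2,\ u_2)$. The linear map $\Pi$ is the identity up to $o(1)$.

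Let $P\in\mathcal C$. By (a), the definition of $\mathcal M^*$ and the contraction property of $D$, there is a law $\nu$ on $B(C\delta)\subset B(\kappa t)$ with
$$D(P_a,\nu F)\le2\ell^2/\sqrt m+n^{-1/2}\le N^{-1/2}.$$
Hence $\Omega_{P_a}(t)\ge\Omega_N^*(t)$, and $P_a$ satisfies the support and moment conditions of Lemma 1.

For $c\in\mathcal T$, Lemma 2 shows that $\nu_c=\pi_{8\beta}+q_c(z)\,dz$ is a probability law. It is at most $2\pi_{8\beta}$, and its mean has norm at least $\delta/\ell$. Apply Lemma 1 to $P_a$ and the images of $\pi_{8\beta}$ and $\nu_c$ under $\Pi$, with $b=9\beta$. We obtain
$$H^2(\pi_{8\beta}P,\nu_cP)\ge2\tau.$$
The density of $\nu_cP$ relative to $\pi_{8\beta}P$ is $1+\phi$ with $|\phi|\le1$. The bracket in (2.2) equals $\int(2f\phi-f^2)\,d(\pi_{8\beta}P)$. Its supremum over $f$ is therefore $\int\phi^2\,d(\pi_{8\beta}P)\ge2\tau$.

The set $\mathcal C$ is convex. It is also weakly compact: upper bounds for open intervals and lower bounds for closed intervals pass to weak limits, and other intervals are monotone limits of these. The bracket is concave in $f$, and affine and continuous in $P$. The minimax theorem (Sion 1958) allows us to interchange the supremum and the minimum. Hence (2.2) is at least $2\tau-1/n\ge\tau$ at $f_c$.

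Put $x_c=\bar P(Jf_c)$ and $w_c^2=(\pi_{8\beta}\bar P)(f_c^2)+\tau$. Taking $P=\bar P$ and using (4.2), we find
$$2\delta\langle c,x_c\rangle\ge w_c^2,\qquad\delta|x_c|\le Cw_c.\tag{4.5}$$

*(c) A good combination exists.* Let
$$\mathcal K=\Big\{\sum_ca_cx_c:\ \sum_c|a_c|w_c\le4\delta/\sqrt\tau\Big\}.$$
We claim that $\mathcal K$ comes within $1/\ell$ of each $\mathbf e_\iota$. Otherwise, separation gives $c$ with $\|c\|_1=1$ and
$$c_\iota-1/\ell>\sup_{x\in\mathcal K}\langle c,x\rangle\ge0.$$
Then $c\in\mathcal T_0$. For the nearest $c'\in\mathcal T$, (4.5) gives
$$\delta\langle c,x_{c'}\rangle/w_{c'}\ge\sqrt\tau/2-C/n\ge\sqrt\tau/4.$$
The supremum is then at least 1, which contradicts $c_\iota\le1$.

*(d) Step 2 finds a good combination.* Put $v_c=(\pi_{3\beta}G)(f_c^2)$. If $Z$ is uniform on $B(k\beta)$, $2\le k\le8$, and $|u|\le5L\delta$, then $Z\circ u$ is uniform on a parallelogram between $B((k-1)\beta)$ and $B((k+1)\beta)$. Consequently the summands of $s_c^2$ have conditional means between $v_c/C$ and $Cw_c^2$. By (4.2), each coordinate of $\delta Jf_c(e_i)$ is bounded by 1 and has conditional second moment at most $Cv_c$.

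Let $\bar P'$ be the average of the $G_{u_i}$ over the second block. Use Freedman's inequality as in (a), now with $x=\ell^4$. Simultaneously for all $c\in\mathcal T$,
$$v_c/C\le s_c^2\le Cw_c^2,\qquad\delta|\hat x_c-\bar P'(Jf_c)|\le C\ell^2s_c/\sqrt m.$$
Consider any $g=\sum a_cf_c$ with $\sum|a_c|s_c\le C\delta/\sqrt\tau$. By (4.4) and $s_c\ge m^{-1/2}$, we have $|g|\le n$ and
$$\Big|\sum a_c\hat x_c-\bar P'(Jg)\Big|\le C\ell^{-2}.\tag{4.6}$$
By Lemma 3 and (4.6), the coefficients found in (c) satisfy (2.3). The minimizer therefore has $S\le C\delta/\sqrt\tau$.

Now apply (4.6) and Lemma 3 to the minimizer. They show that the Jacobian of $\Psi(u)=E\psi(T_u\epsilon)$ is the identity up to $O(\ell^{-1/2})$ on $B(5L\delta)$. Also $E\tilde f_c^2(T_u\epsilon)\le C\ell^2v_c$, by Jensen's inequality and Lemma 2 with $k=0$. Thus, on $B(5L\delta)$,
$$\Psi(u)=\Psi(0)+u+o(\delta),\qquad E|\psi(T_u\epsilon)|^2\le CV,\qquad V\le C\ell^2\delta^2/\tau.$$

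*(e) The local fit.* By (4.4), $h^d\le C\ell^7/(m\tau)\le(\delta/\ell)^{d/s}$. Truncation changes the conditional mean of $\psi(e_i)$ by at most $C\delta/\ell$. Hence, uniformly over the third block,
$$\psi^\circ(e_i)=\Psi(0)+u_i+\zeta_i+o(\delta).$$
Here the $\zeta_i$ are martingale differences, bounded by $2\ell V/\delta$ and with conditional variances at most $CV$.

On the event in (A3), each cube contains at most $Lmh^d$ points. Consider a sum of the $\zeta_i$ over a cube, with bounded predictable weights, divided by $mh^d$. Freedman's inequality with $x=\ell^2$ bounds it by
$$C\{\ell\sqrt{V/(mh^d)}+\ell^3V/(\delta mh^d)\}\le C\delta/\ell.$$
Apply this to every cube, with weights $\hat\sigma(X_i)$ times a rescaled monomial, and likewise to the mean over the whole block. With $\bar u$ the block mean of the $u_i$, we get $\bar\psi=\Psi(0)+\bar u+o(\delta)$ and
$$\tilde Y_i=\theta(X_i)-\sigma(X_i)\bar u+U_i+\hat\sigma(X_i)\zeta_i+o(\delta).$$
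By (A3), the normalized Gram matrices have bounded inverses. By (A2) and Taylor's theorem, the fit is therefore within $C(h^s+\rho)+o(\delta)$ of the version $\theta-\sigma\bar u$. This is at most $\delta/2$ if $C_1$ is large.

That version is within $9L^2\delta$ of the old estimate, so the projection does not increase the error. Its index is $a'=a-(1+a_2)\bar u$. The exceptional probabilities add to at most $n^Ce^{-\ell^2}\le n^{-2}$. ∎

**The Proof of Theorem 1.** The first two moments of the noise are within $C(\rho+n^{-1/2})$ of 0 and 1. By (A3) and Freedman's inequality, their sample counterparts on the initial cubes have a further error of at most $n^{-1/5}$. The curves oscillate on these cubes by at most a negative power of $n$. After enlarging $C_1$, the initial error is thus at most $(C_1\rho+\delta_0)/2$.

Suppose that $r\ge n^{-p}$ and that (4.3) holds at every stage with $\delta\ge r$. Put $\delta_*=\max(r,C_1\rho)$, and let $j$ be the first index with $\delta_j<\delta_*$. By Lemma 4 and induction, the estimate after stages $0,\dots,j-1$ is within $\delta_*$ of a version. Whatever happens at later stages, they move it by at most $18L^2\delta_j$. Hence, with probability at least $1-2/n$,
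$$\Delta(\hat\theta,\theta)\le(1+18L^2)\max(r,C_1\rho).\tag{4.7}$$

If $\delta\ge r_N^*$, then $t=\ell^{15}\delta$ satisfies $Nt^{d/s}\Omega_N^*(t)>1$. By the choice of $N$, this is (4.3). So (4.7) holds with $r=r^*_N$.

For the oracle variant, omit part (a) of Lemma 4 and take $\bar P=F$. The argument then uses only $\Omega_F$. Since $\bar\psi=\Psi(0)$, the version never changes. ∎

### 4.2 Proof of Theorem 2

The upper bounds follow from Theorem 1. For the first lower bound, put $N_1=C_2n$ with $C_2\ge9$, and take $t\le t_0$ with $N_1t^{d/s}\Omega^*_{N_1}(t)\le1$. Choose a competing law $G$ and a path, with direction $v$, such that
$$H^2(\nu_0G,\nu_\lambda G)\le2/(N_1t^{d/s})\quad\text{for all }\lambda.$$
The law $G$ has mass at most $2/N_1$ outside $[-2A,2A]$. Moving this mass to the origin changes $G$ by at most $2N_1^{-1/2}$ in $H$. The new $G$ is a permitted noise law in $\mathcal M^*(F,\kappa t)$, and the last display holds with 36 in place of 2.

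Let the $X_i$ be independent and uniform. Choose a smooth $\lambda(x)$ with range $[0,1]$, supported in a cube of side $Ct^{1/s}$, such that $\theta_1=(0,1)+\lambda(x)v$ satisfies (A2). Compare two i.i.d. models with noise law $G$ and $\rho=\kappa t$.

In the first, $\theta=\theta_0=(0,1)$ and $U\sim\nu_0$. In the second, $\theta=\theta_1$ and, given $X=x$, $U+\lambda(x)v\sim\nu_{\lambda(x)}$. The conditional laws of $Y$ are $\nu_0G$ and $\nu_{\lambda(x)}G$. The squared Hellinger distance between the two samples is therefore at most $Cn/N_1$. For large $C_2$, their total variation distance is less than $1/2$.

Every version of $\theta_0$ is constant. A version of $\theta_1$ with $|a|\le1/2$ has oscillation $|v+v_2a|\ge t/2$. No estimate can thus have loss less than $t/8$ for both. So (3.1) forces $\delta+\Gamma\kappa t\ge t/8$, and $\delta\ge t/16$. Take the supremum over $t$.

The second lower bound follows in the same way with $G=F$. ∎

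### 4.3 Proof of Theorem 3

Theorem 1 holds for every $\kappa$. It is therefore enough to show that $r_N^*$, computed with a sufficiently small $\kappa$, is at most $Cr_{N/\ell^3}$, computed with $3\kappa$. Indeed, Theorem 2 then gives $r_{N/\ell^3}\le r_{Cn'}\le16\delta^0_{n'}$.

**Lemma 5.** *If $\Omega^*_N$ is computed with $\kappa$ and $\Omega_F$ with $3\kappa$, then for $t\le t_0$,*
$$\Omega_F(t)^{1/2}\le\Omega^*_N(t)^{1/2}+C(\kappa Nt)^{-1/2}.$$

**Proof.** Let $D(G,\nu F)\le N^{-1/2}$ with $\nu$ on $B(\kappa t)$, and let $(\nu_\lambda)$ be a path of length $t$. Let $\chi$ be the law of $(Z,0)$, with $Z$ uniform on $[-\kappa t/2,\kappa t/2]$.

The density of $\chi P$ at any point is $P(I)/(\kappa t)$ for an interval $I$. Also $D(\nu_\lambda G,\nu_\lambda\nu F)\le N^{-1/2}$. Treating $[-2A,2A]$ and its complement separately gives
$$H^2(\chi\nu_\lambda G,\chi\nu_\lambda\nu F)\le4A/(\kappa Nt)+2/N.$$
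The compositions $\chi\nu_\lambda\nu$ form a path of length $t$ with $3\kappa$ in place of $\kappa$. The triangle inequality completes the proof. ∎

**Proof of Theorem 3(i).** If $Nt^{d/s}\Omega_N^*(t)\le1$ and $s\le d$, then Lemma 5 gives $Nt^{d/s}\Omega_F(t)\le2+Ct^{d/s-1}\le\ell^3$. Hence $r_N^*\le r_{N/\ell^3}$. ∎

**Proof of Theorem 3(ii).** A log-concave density $f$ with unit variance is at most 1, and its distribution function is log-concave (see Lovász and Vempala 2007, Section 5). Put $\tau=\Omega_N^*(t)+1/N$ and $t'=t/(64A)$. We show that
$$\Omega_F(t'/2A)\le C\ell^2\tau.\tag{4.8}$$
This suffices, because $Nt^{d/s}\Omega_N^*(t)\le1$ implies $Nt^{d/s}\tau\le2$. We may assume that $\tau<1/200$.

By the definition of $\tau$, there are a path with direction $v$ and a law $\nu$ on $B(\kappa t)$ such that $D(\nu_0\nu F,\nu_1\nu F)\le3\sqrt\tau$. For small $\kappa$, these are the laws of variables within $t'/2$ of $\epsilon$ and of $T_v\epsilon$, respectively. If $|v_1+v_2y|\ge4t'$, compare their probabilities of $(-\infty,y\pm2t']$, using the sign of $v_1+v_2y$. This gives
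$$\sqrt{F(y+t')}-\sqrt{F(y-t')}\le3\sqrt\tau.\tag{4.9}$$
The corresponding inequality holds for upper tails.

The exceptional $y\in[-A,A]$ form an interval of length at most $1/4$, while $q_{3/4}-q_{1/4}\ge1/2$. After reflection if necessary, (4.9) therefore holds for all $y\in[-A,q_{1/4}]$. Summing these increments shows that $t'^2\le C\tau$.

Define $y_0$ and $z$ by $F(y_0)=36\tau$ and $F(z)=1-\tau$. For $y_0\le y\le q_{1/4}$, concavity of $\log F$ and (4.9) give
$$t'f(y)/F(y)\le\log\{F(y)/F(y-t')\}\le12\sqrt{\tau/F(y)}.$$
For $y\ge q_{1/4}$ we have $f/F\le4$. Where $f'>0$, log-concavity of $F$ gives $f'/f\le f/F$. Where $f'(y)\le0$ and $y\le z$, we have $f(z)\ge\tau/2A$, and concavity of $\log f$ gives
$$(z-y)|f'(y)|/f(y)\le\log\{f(y)/f(z)\}\le C\ell.$$
Together these bounds yield
$$t'^2\Big\{1+\int_{y_0}^z(z-y)^2(f'/f)^2f\,dy\Big\}\le C\ell^2\tau.\tag{4.10}$$

Now contract $F$ towards $z$ by the map $y\mapsto y+\lambda(z-y)$, where $0\le\lambda\le t'/2A$. By (4.9), each image has mass at most $82\tau$ outside $[y_0+t',z]$. Inside this interval its root density is
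$$(1-\lambda)^{-1/2}f^{1/2}\{z-(z-y)/(1-\lambda)\},$$
and the argument of $f$ lies in $[y_0,z]$. The squared $L^2$ norm of the derivative in $\lambda$ is at most $C$ times the expression in braces in (4.10).

All these images are thus within $C\ell^2\tau$ of $F$ in $H^2$. They include a path of length $t'/2A$, which proves (4.8). ∎

### 4.4 Proof of Theorem 4

**Proof of Theorem 4(i).** Along any path of length $t$, convexity and (2.5) give $H^2(\nu_\lambda F,F_{\lambda v})\le\Lambda(2\kappa t)^\gamma$. For small $\kappa$, the lower bound in (2.5) then gives $\Omega_F(t)\ge t^\gamma/C$. The bound on $\delta_n^0$ follows from Theorem 2.

By Lemma 5, after reducing $\kappa$, we have $\Omega_N^*(t)\ge t^\gamma/C$ whenever $\ell N^{-1/(1+\gamma)}\le t\le t_0$. Take
$$t=\max\{\ell^{15}\delta,\ \ell N^{-1/(1+\gamma)}\}.$$
Then (4.3) holds as soon as both $n\delta^{\gamma+d/s}$ and $n^{3/(1+\gamma)}\delta^{2+d/s}$ exceed a suitable power of $\ell$. So (4.7) applies with $r=\ell^Cn^{-\eta}$.

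Finally, the condition at $q_\alpha$ gives $\epsilon_{(\lceil n\alpha\rceil)}-q_\alpha=O_p(n^{-1/2})$ uniformly. Apply Proposition 1. ∎

For the lower bounds, let $f_0$ be the density proportional to $(9-y^2)_+^3$, which has variance 1. Let $w\ne0$ be smooth and supported in $(0,1)$, with vanishing moments of orders 0, 1 and 2. For an integer $R\ge8$ and signs $\zeta_{jk}=\pm1$, put
$$f=f_0+a_0\sum_{j\ge1}R^{-j\gamma/2}g_j,\qquad g_j(y)=\sum_{k=0}^{R^j-1}\zeta_{jk}w(R^jy-k).\tag{4.11}$$
Choose $a_0>0$ so small that $f\ge f_0/2$ for all signs and all $R$.

**Lemma 6.** *For large $R$ and $\Lambda$, every density (4.11) belongs to $\mathcal F_\gamma$.*

**Proof.** The moments are those of $f_0$. The percentile $q_\alpha$ either lies in $[0,1]$ or equals that of $f_0$, so the condition at $q_\alpha$ follows from $f\ge f_0/2$.

Write $\nabla_ug=(1+u_2)^{-1}g\circ T_u^{-1}-g$. Then $\|\nabla_ug_j\|_2\le C\min(1,R^j|u|)$, with $C$ independent of $R$. Summation gives $\|\nabla_uf\|_2\le C|u|^{\gamma/2}$. On $[-1/2,2]$, $f$ is bounded below. Outside this interval only $f_0$ is involved, and $\sqrt{f_0}$ is Lipschitz. This proves the upper bound in (2.5).

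For the lower bound take $|u|=c_0R^{-j}$. By Taylor's theorem,
$$\nabla_ug_j=-(u_1+u_2y)g_j'+O(|u|+c_0^2)\quad\text{in }L^2.$$
We have $|u_1+u_2y|\ge|u|/4$ on a subinterval of $[0,1]$ of length $1/4$, and $(g_j')^2$ has period $R^{-j}$ on $[0,1]$. Hence $\|\nabla_ug_j\|_2\ge c_0/C$ if $c_0$ is small and $R$ is large.

The other levels contribute at most $Ca_0R^{-j\gamma/2}(R^{\gamma/2-1}+R^{-\gamma/2})$ to $\|\nabla_uf\|_2$, and $f_0$ contributes $O(R^{-j})$. For large $R$ and all large $j$, level $j$ therefore dominates. The densities are bounded, so $H^2(F,F_u)\ge|u|^\gamma/C$ at these values of $|u|$.

For general $u$, choose $\lambda$ so that $\lambda|u|$ is the largest such value not exceeding $|u|$. ∎

The next lemma bounds the information in a symmetric perturbation by that of the predictive noise density. Its proof is a Fourier form of Enflo's inequality on the cube.

**Lemma 7.** *Draw a density $f$ from a prior and, given $f$, let the $\epsilon_i$ be i.i.d. with density $f$. Put $\bar f=E(f\mid\epsilon_1,\dots,\epsilon_{n-1})$. Let the $X_i$ be i.i.d. and independent of these variables, and let $g(X_1)$ have a symmetric law. If $Q_0$ and $Q_1$ are the laws of $(X_i,\epsilon_i)_{i\le n}$ and $(X_i,g(X_i)+\epsilon_i)_{i\le n}$, then*
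$$H^2(Q_0,Q_1)\le\frac n4\,Eg(X_1)^2\ E\int\frac{\bar f'^2}{\bar f},$$
*provided that $\sqrt{\bar f}$ is absolutely continuous.*

**Proof.** Let $\Phi$ be the unitary Fourier transform of the square root of the joint density of $(\epsilon_1,\dots,\epsilon_n)$. Let $\phi$ be the characteristic function of $g(X_1)$, which is real. By Plancherel's theorem,
$$H^2(Q_0,Q_1)=2\int\Big\{1-\prod_i\phi(z_i)\Big\}|\Phi(z)|^2dz\le2\sum_i\int\{1-\phi(z_i)\}|\Phi(z)|^2dz.$$
Here we have used $1-ab\le(1-a)+(1-b)$ for $a,b\in[-1,1]$.

The $i$-th term on the right is the squared Hellinger distance produced by shifting only the $i$-th response. By exchangeability and conditioning on the other responses, it equals $EH^2\{\bar f,\bar f(\cdot-g(X_n))\}$. Finally,
$$H^2\{\bar f,\bar f(\cdot-y)\}\le\frac{y^2}4\int\bar f'^2/\bar f.\qquad∎$$

**Proof of Theorem 4(ii).** Let the signs in (4.11) be independent and uniform. Then $\bar f$ is given by (4.11), with the posterior means $\bar\zeta_{jk}$ in place of the signs.

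Condition on all signs except $\zeta_{jk}$, and let $p_\pm$ be the two resulting densities of $(\epsilon_1,\dots,\epsilon_{n-1})$. By Jensen's inequality,
$$E\bar\zeta_{jk}^2\le E\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le EH^2(p_+,p_-)\le CnR^{-j(1+\gamma)}.$$
Within each level the supports are disjoint. Minkowski's inequality therefore gives
$$(E\|\bar f'\|_2^2)^{1/2}\le C+C\sum_{j\ge1}R^{j(1-\gamma/2)}\min\{1,\sqrt n\,R^{-j(1+\gamma)/2}\}\le Cn^{(2-\gamma)/\{2(1+\gamma)\}}.$$
The last step uses $1/2<\gamma<2$. Convergence of the series also shows that $\bar f$ is almost surely absolutely continuous. Since $\bar f$ is bounded below on $[0,1]$ and equals $f_0$ elsewhere,
$$E\int\bar f'^2/\bar f\le Cn^{(2-\gamma)/(1+\gamma)}.$$

Take $\sigma=1$, and compare $\mu=0$ with $\mu=g$. Here $g$ is smooth, odd about the centre of the cube, of height $\delta$, and supported in a cube of side $C\delta^{1/s}$, so that (A2) holds. Then $g(X_1)$ is symmetric. Lemma 7 gives one bound on the distance, and (2.5) with convexity gives another:
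$$H^2(Q_0,Q_1)\le C\min\{n^{3/(1+\gamma)}\delta^{2+d/s},\ n\delta^{\gamma+d/s}\}.$$
This is less than $1/4$ if $\delta$ is a small multiple of $n^{-\eta}$.

Consider the difference between the values of a curve at the maximum point of $g$ and at the centre. For $\xi_\alpha$, and for every version of $\mu$, it is 0 under one hypothesis and $\delta$ under the other, whatever the signs. An estimate with error less than $\delta/4$, in either loss, thus identifies the hypothesis.

Hence the probability of an error of at least $\delta/4$, averaged over the two hypotheses and the prior, is at least $1/4$. This gives the lower bound $n^{-\eta}$ for each large $n$. The prior does not depend on $n$, so the reverse Fatou lemma gives the assertion about a fixed $F$.

It remains to obtain the lower bound $n^{-1/2}$ for percentiles. Fix the signs and take $\theta=(0,1)$. Let $w_1$ be smooth and compactly supported in $(-3,3)$, with vanishing moments of orders 0, 1 and 2, and with $\int_{-\infty}^{q_\alpha}w_1=1$.

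The proof of Lemma 6 applies equally to $f+c_1n^{-1/2}w_1$. For small $c_1$, samples from this density and from $f$ have total variation distance less than $1/2$. The densities are bounded, so their $\alpha$-percentiles differ by at least $n^{-1/2}/C$. The same two-point argument finishes the proof. ∎

## References

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, **207**, 425–517.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.*, **19**, 633–667.

Efron, B. (1991). Regression percentiles using asymmetric squared error loss. *Statistica Sinica*, **1**, 93–125.

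Freedman, D.A. (1975). On tail probabilities for martingales. *Ann. Probab.*, **3**, 100–118.

Huber, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*, **35**, 73–101.

Jin, S., Su, L. and Xiao, Z. (2015). Adaptive nonparametric regression with conditional heteroskedasticity. *Econometric Theory*, **31**, 1153–1191.

Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.*, **42**, 1970–2002.

Linton, O. and Xiao, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory*, **23**, 371–413.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, **30**, 307–358.

Newey, W.K. and Powell, J.L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, **55**, 819–847.

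Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*, **8**, 171–176.

Stone, C.J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.*, **3**, 267–284.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Yao, Q. and Tong, H. (1996). Asymmetric least squares regression estimation: a nonparametric approach. *J. Nonparametric Statist.*, **6**, 273–292.

Young, E.H., Shah, R.D. and Samworth, R.J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
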